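# Conditional Total Variances and Twin Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The principal oriented points of Delicado (1998) are built from the total variance of a distribution conditioned to lie on a hyperplane. We ask whether two different distributions can have the same conditional total variance on every hyperplane.

We consider densities in $\mathbb R^p$ with finite third moments whose one-dimensional marginals and first two conditional moments are smooth and nondegenerate. For $p\ge3$ we prove that the conditional total variances, computed in all linear coordinate systems, determine the distribution up to reflection in a point. The exceptions to uniqueness are exactly the pairs obtained by tilting one elliptical function exponentially in two opposite directions. For $p=2$ the conclusion is false: a continuum of noncongruent densities have the same variance on every line. In every dimension $p\ge2$, the total variances in a single coordinate system distinguish two such densities that differ only on a compact subset of the interior of their convex support.

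**Key Words:** Characterization of distributions; conditional variance; elliptical distributions; principal oriented points; Radon transform.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^p$, and let $H(x,b)$ be the hyperplane through $x$ with normal $b$. Delicado (1998, 2001) proposed an alternative to the principal curves of Hastie and Stuetzle (1989), based on the function
$$\phi(x,b)=\operatorname{Trace}\operatorname{Var}(X\mid X\in H(x,b)).$$
A minimizer of $\phi(x,\cdot)$ is a *principal direction* at $x$. The point $x$ is a *principal oriented point* (POP) if it is the conditional mean on a minimizing hyperplane, and a curve of POPs is a *principal curve of oriented points* (PCOP). Like principal components, these objects depend on the linear coordinates in which $X$ is recorded.

The function $\phi$ discards both the mass carried by a hyperplane and the location of that mass. Our question is how much of the distribution is lost. Something is: for a normal vector, $\phi$ does not see the mean, so it cannot tell the first principal component from a parallel line.

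We show that this is one case of a more general ambiguity. The densities
$$e^{a\cdot x}\psi(|x|^2)\qquad\text{and}\qquad e^{-a\cdot x}\psi(|x|^2)$$
have the same $\phi$ in every linear coordinate system. Our main result is that, for $p\geq 3$ and under the regularity conditions of Section 2, these pairs and their affine images are the only ones that do. In the plane there are others.

We briefly review related work. By Cramér and Wold (1936), the masses of the hyperplanes determine the distribution. Characterizations by conditional variances usually restrict the conditional means as well, directly or through symmetry. Linear regressions in all directions force an elliptical distribution (Eaton 1986). Among elliptical distributions, constant conditional variance forces normality (Kelker 1970). Leeb (2013) and Steinberger and Leeb (2018) study approximate versions of these two conditions in high dimensions. Bryc (1988) studies determination by conditional moments within the rotation invariant class, and Jaworski and Pitera (2017) compute conditional covariances for elliptical laws. In the present paper neither distribution is assumed symmetric, the conditional variance has no prescribed form, and the conditional means are unknown. We know of no earlier uniqueness theorem in that setting.

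Two ingredients are borrowed. The first is the set of differential identities in Lemma 1. They belong to the theory of floating bodies of Dupin (1822); see Ryabogin (2022) and Dann, Herscovici and Myroshnychenko (2026) for recent uses. For general densities they appear as derivatives of quantiles in Gouriéroux, Laurent and Scaillet (2000). The second is the constant variance of the free exponential family of the semicircle law (Bryc and Ismail 2005; Bryc 2009), on which our planar example rests.

Section 2 contains the definitions and the main theorem. Section 3 treats the plane and the case of one coordinate system, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Distributions with the same conditional variances

### 2.1 Main definitions

Let $\Omega$ be the interior of the convex hull of the support of $X$. Let $\mathcal H$ be the open set of pairs $(b,t)$, with $b\in\mathbb R^p\setminus\{0\}$, such that the hyperplane $\{b\cdot x=t\}$ meets $\Omega$. Write $\rho(b,\cdot)$ for the density of $b\cdot X$, and
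$$m(b,t)=E(X\mid b\cdot X=t),\qquad C(b,t)=\operatorname{Var}(X\mid b\cdot X=t).$$
We always condition on the whole hyperplane. For a convex support this agrees with Delicado's use of a connected component.

**Definition 1** *The vector $X$ is* regular *if the following conditions hold.*

**A1.** $X$ has a density and $E|X|^3<\infty$.

**A2.** The functions $\rho$, $m$ and $C$ have versions of class $\mathcal C^\infty$ on $\mathcal H$, with $\rho>0$ and $C$ of rank $p-1$.

Every positive density in the Schwartz class is regular. So is every density on the unit ball that is the product of $(1-|x|^2)^\alpha$, $\alpha>-1$, and a function smooth and positive on the closed ball.

For a positive definite matrix $M$, put $\phi_M=\operatorname{Trace}(MC)$. This is the conditional total variance when the data are recorded as $M^{1/2}X$.

**Definition 2** *Two regular vectors have the* same conditional variances *if they have the same set $\Omega$ and the same function $\phi_M$ for every $M$. Equivalently, they have the same $\Omega$ and the same $C$.*

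**Remark 1.** Any $p(p+1)/2$ linearly independent matrices $M$ suffice. For $p=2$ the function $\phi=\phi_I$ suffices, because $Cb=0$. For $p=3$ we have
$$2b_1b_2C_{12}=b_3^2C_{33}-b_1^2C_{11}-b_2^2C_{22},$$
and similarly for the other entries. Hence three linearly independent diagonal matrices suffice, that is, three choices of measurement units.

**Definition 3** *The vectors $X$ and $Y$ are* twins *if their densities are, respectively,*
$$e^{\pm a\cdot(x-x_0)}\,\psi\big((x-x_0)\cdot\Sigma^{-1}(x-x_0)\big)$$
*for some $a\neq0$, some point $x_0$, some positive definite $\Sigma$ and some measurable $\psi\geq0$.*

Twins have different laws, and $Y$ has the law of $2x_0-X$. Two normal vectors with the same variance matrix and different means are twins. So are two hyperbolic distributions (Barndorff-Nielsen 1977) that differ only in the sign of a nonzero skewness vector.

**Proposition 1** *For every $p\ge2$, regular twins have the same conditional variances.*

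### 2.2 Uniqueness in dimension three or more

**Theorem 1** *Let $p\geq3$. Two regular vectors in $\mathbb R^p$ have the same conditional variances if and only if they have the same law or are twins.*

**Corollary 1** *Let $p\ge3$. Within the class of regular vectors the following statements hold.*

*(i) The conditional variances determine $\operatorname{Var}(X)$. They determine the law of $X$, its set of POPs and its PCOPs up to one common reflection in a point.*

*(ii) A nonnormal law shares its conditional variances with at most one other law. If it is centrally symmetric, it shares them with none.*

*(iii) A normal law shares its conditional variances exactly with its translates.*

**Remark 2.** The proof studies the difference between the two conditional means as a hyperplane moves parallel to itself. The key fact is that this difference keeps its direction. For $p\ge4$ this follows from Lemma 1 by linear algebra. For $p=3$ we use a global argument. The difference must vanish for some normal $b$, a transport equation shows that it does not turn near that normal, and two wave equations extend this conclusion.

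## 3 The plane, and a single coordinate system

Theorem 1 does not extend to $p=2$.

**Theorem 2** *For $a\in\mathbb R^2$ with $|a|<1$, consider the regular density*
$$f_a(x)\propto\frac{\sqrt{1-|x|^2}}{1-a\cdot x},\qquad |x|<1 .$$
*On a line at distance $t<1$ from the origin, the conditional total variance is $(1-t^2)/4$ for every $a$. The total variance of $f_a$ takes every value in $(7/18,\,2/5]$ as $a$ varies. Every point of the open disc is a POP of $f_0$. For $a\ne0$, the POPs in the open disc form the diameter parallel to $a$.*

Thus in the plane $\phi$ determines neither the total variance nor the dimension of the set of POPs.

In all our examples the two densities differ arbitrarily far out in the support. This is unavoidable, even when only one coordinate system is used.

**Proposition 2** *Let $p\ge2$, and let $X$ and $Y$ be regular, with the same $\Omega$ and the same $\phi$. If their densities agree outside a compact subset of $\Omega$, then they have the same law.*

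## 4 Discussion

The definition of a principal oriented point uses both conditional variances and conditional means. For regular laws in dimension three or more, the variances in all coordinate systems already determine the means, apart from the choice between twins. The lost location of the normal law is the only case in which that choice is infinite.

Two questions are not settled here. We have not classified the planar distributions with a given $\phi$. For $p\geq3$ we do not know whether equality of $\phi$ in a single coordinate system already forces two different regular laws to be twins.

## Appendix: Proofs

A prime denotes $\partial_t=\partial/\partial t$, and $\partial_i=\partial/\partial b_i$. We use the local uniqueness theorem for strictly hyperbolic equations (Hörmander 1985, Section 23.2) in the following form.

**(U)** *Let $\mathcal L$ be a linear second order operator with smooth coefficients, whose principal symbol is a real quadratic form of signature $(+,-,\dots,-)$. Let $\Phi$ be smooth, with the symbol positive on $d\Phi$ at a point $z_0$. A smooth solution of $\mathcal Lu=0$ near $z_0$ that vanishes where $\Phi<\Phi(z_0)$ vanishes in a neighborhood of $z_0$.*

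**Proof of Proposition 1.** After an affine change of variables, $x_0=0$ and $\Sigma=I$. Let $|b|=1$. The point reflection $Rx=2tb-x$ maps the hyperplane $\{b\cdot x=t\}$ to itself and preserves $|x|$ on it. On that hyperplane,
$$f_Y(Rx)=e^{-2t\,a\cdot b}f_X(x).\tag{1}$$
So the two conditional laws are point reflections of each other, and they have the same variance matrix. □

The proof of Theorem 1 requires six lemmas.

**Lemma 1** *Let $X$ be regular, and put $D_i^X=\partial_i+m_i\partial_t$. Then*
$$D^X_i\log\rho=-m_i',\qquad D^X_im_j=-(\rho C_{ij})'/\rho,$$
*and $D^X_iC_{jk}-m_i'C_{jk}$ is symmetric in $i,j$. The function $F_X(b,t)=P(b\cdot X\le t)$ is smooth on $\mathcal H$, with $F_X'=\rho$ and $\partial_iF_X=-\rho m_i$.*

**Proof.** Let $h$ be a test function and put $S_{jk}=C_{jk}+m_jm_k$. Differentiate the expectations of $h(b\cdot X)$, $X_jh(b\cdot X)$ and $X_jX_kh(b\cdot X)$ in $b_i$, as A1 permits. This gives
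$$\partial_i\rho=-(\rho m_i)',\qquad \partial_i(\rho m_j)=-(\rho S_{ij})',\qquad \partial_i(\rho S_{jk})=\partial_j(\rho S_{ik}).$$
The first two identities give the first two claims.

Modulo terms symmetric in $i,j$,
$$\partial_i(\rho m_jm_k)\equiv\rho m_jD_i^Xm_k=-m_j(\rho C_{ik})'\equiv m_i(\rho C_{jk})'.$$
Therefore $D_i^X(\rho C_{jk})=\rho(D_i^XC_{jk}-m_i'C_{jk})$ is symmetric.

Finally, $\partial_i\int F_Xh\,dt=-E[X_ih(b\cdot X)]$. So the continuous function $F_X$ has the stated smooth derivatives. □

Until the end of the proof of Theorem 1, we assume that $p\ge3$ and that $X$ and $Y$ are regular, have different laws, and have the same conditional variances. These hypotheses are preserved when an invertible affine map is applied to both vectors.

Define $c,n,\lambda,\omega$ and $D_i$ by
$$m_X=c+n,\quad m_Y=c-n,\quad \rho_X=e^{\lambda+\omega},\quad\rho_Y=e^{\lambda-\omega},\quad D_i=\partial_i+c_i\partial_t .$$
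Then $b\cdot c=t$ and $b\cdot n=0$. Adding and subtracting the identities of Lemma 1 gives
$$D_i\lambda=-c_i'-\omega'n_i,\qquad D_i\omega=-n_i'-\lambda'n_i,\tag{2}$$
$$D_ic_j=-n_in_j'-C_{ij}'-\lambda'C_{ij},\tag{3}$$
$$D_in_j=-n_ic_j'-\omega'C_{ij},\tag{4}$$
$$n_i'C_{jk}-n_iC'_{jk}\quad\text{and}\quad D_iC_{jk}-c_i'C_{jk}\quad\text{are symmetric in }i,j.\tag{5}$$
For any smooth $u$,
$$D_iu'=(D_iu)'-c_i'u',\qquad D_iu''=(D_iu)''-2c_i'u''-c_i''u'.\tag{6}$$
In particular,
$$D_in_j'=-n_i'c_j'-c_i'n_j'-n_ic_j''-\omega''C_{ij}-\omega'C_{ij}'.\tag{7}$$

To work *in a chart* means to choose orthonormal coordinates, set $b=(\tau,1)$ with $\tau\in\mathbb R^{p-1}$, and restrict all indices to $1,\dots,p-1$. Equations (2)–(7) remain valid, and $C$ becomes positive definite. The omitted components of $c$ and $n$ are recovered from $b\cdot c=t$ and $b\cdot n=0$.

**Lemma 2** *In a chart the following statements hold.*

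*(i) $n'$ is a smooth matrix times $n$. So, for each $b$, the function $n(b,\cdot)$ vanishes everywhere or nowhere.*

*(ii) If the indices are further restricted to any two values, then*
$$\omega''+n\cdot C^{-1}c''=0.\tag{8}$$

*(iii) The functions $n$ and $\omega'$ have no common zero, and $\{n\ne0\}$ is dense.*

**Proof.** *(i)* Contracting the first relation in (5) with $(C^{-1})_{jk}$ gives
$$(p-2)\,n'=\operatorname{Trace}(C'C^{-1})\,n-C'C^{-1}n.$$

*(ii)* Let $\hat C$ be the adjugate of the $2\times2$ matrix $C$. Relations (5) become
$$\hat Cn'=\hat C'n,\qquad \textstyle\sum_iD_i\hat C_{ij}=(\hat Cc')_j.$$
By (6), also $\sum_iD_i\hat C'_{ij}=(\hat Cc'')_j$. Apply $D_i$ to the $i$th component of $\hat Cn'-\hat C'n=0$, sum over $i$, and use (4) and (7). The terms containing $\omega'$ cancel, because $\operatorname{Trace}(\hat CC')=\operatorname{Trace}(\hat C'C)$. What remains is
$$-c'\cdot(\hat Cn'-\hat C'n)-2\,n\cdot\hat Cc''-2\omega''\det C=0,$$
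which is (8).

*(iii)* By (i), (ii), (2), (4) and (6), every first derivative of $(n,\omega')$ is a linear function of $(n,\omega')$ with smooth coefficients. The chart is connected, so a common zero forces $\omega'\equiv0$ on it. The densities $\rho_X(b,\cdot)$ and $\rho_Y(b,\cdot)$ are then proportional, hence equal, for a dense set of directions. This contradicts the Cramér–Wold theorem. If $n$ vanished on an open set, (4) would give $\omega'=0$ there. □

A *cone* will be a nonempty open subset of $\mathbb R^p\setminus\{0\}$ that is invariant under positive scalings. We call a cone $U$ *aligned* if $n_in_j'=n_jn_i'$ for all $i,j$ and all $(b,t)\in\mathcal H$ with $b\in U$.

**Lemma 3** *Over an aligned cone, $\omega''=0$ and $c''=0$.*

**Proof.** By density it suffices to work in a chart, near a direction where $n\neq0$. There $n=\alpha(\tau,t)N(\tau)$, with smooth $\alpha>0$ and $N\ne0$.

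Fix $\tau$ and a nonzero vector $\nu\perp N$. Contracting the first relation in (5) with $\nu_j$ gives $\alpha'C\nu=\alpha C'\nu$. So $C\nu=\alpha e$, with $e$ independent of $t$. Contracting (4) with $\nu_j$ now gives
$$\textstyle\sum_j\nu_j\partial_iN_j=-(\nu\cdot c')N_i-\omega'e_i.$$
Differentiating in $t$, we obtain $(\nu\cdot c'')N+\omega''e=0$. Since $\nu\cdot N=0$ and $\nu\cdot e>0$, both coefficients vanish.

Thus $\omega''=0$ and $c''$ is a multiple of $n$. Equation (8), for two indices on which $n$ is not zero, shows that the multiple is zero. □

Put $L_X(\xi)=Ee^{\xi\cdot X}$ and $K_j(b)=E(b\cdot X)^j/j!$.

**Lemma 4** *Suppose $EX=0$. Let $U$ be a connected, simply connected, aligned cone over which $\omega'\not\equiv0$. There are a vector $d\ne0$ and numbers $\beta,\gamma$ such that, with*
$$\ell(b)=d\cdot b,\qquad g=\gamma K_2-\beta\ell^2,$$
*the following statements hold.*

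*(i) On $U$ we have $g>0$ and $\omega'=k$, where $k=\ell/g$.*

*(ii) $L_X$ is finite on the open set $G=\{-sk(b)b:\ b\in U,\ k(b)\neq0,\ 0<s<2\}$, and $L_Y$ is finite on $-G$.*

*(iii) Let $b\in U$. If $z$ is imaginary, or if $\operatorname{Re}z$ lies strictly between $0$ and $-2k(b)$, then*
$$(zg+\ell)\nabla L_X=\big(\tfrac z2\nabla g+d\big)\,(b\cdot\nabla L_X)+z\,(\ell\nabla K_2-2K_2d)\,L_X.\tag{9}$$
*Here $L_X$ and $\nabla L_X$ are evaluated at $zb$, and the other functions at $b$.*

**Proof.** We divide the proof into three parts.

(1) *The form of $\omega'$.* By Lemma 3, $\omega=k(b)t+k_0(b)$ and $c=P(b)t+P_0(b)$, with $b\cdot P=1$. By (3) and alignment, $D_ic_j$ is symmetric. Its coefficient of $t$ is $\partial_iP_j+P_iP_j$, so $P$ is a gradient. Write $P=\nabla g/(2g)$ with $g>0$. Since $b\cdot P=1$, the function $g$ is homogeneous of degree two.

Let $T=\partial_t+\lambda'$. Equations (2) and (3) give $Tn_j=-D_j\omega$ and $TC_{ij}=-D_ic_j-n_in_j'$. From (2), (6) and (4),
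$$D_iTn_j=TD_in_j-P_iTn_j-kn_i'n_j,\qquad TD_in_j=-P_jTn_i-kTC_{ij}.$$
Combining these identities and using alignment, we get
$$D_iD_j\omega+P_iD_j\omega+P_jD_i\omega+kD_ic_j=0.$$
The coefficient of $t$ in this equation is $\partial_iw_j+2P_iw_j$, where $w=\nabla k+2kP=\nabla(gk)/g$. Hence $\nabla(gk)$ is a constant vector $d$. Since $gk$ is homogeneous of degree one, $gk=d\cdot b$. Moreover $d\ne0$, because $k\not\equiv0$.

(2) *The Laplace transforms.* The relation $\rho_X=e^{2kt+2k_0}\rho_Y$ gives
$$L_X(zb)=e^{2k_0}L_Y((z+2k)b).\tag{10}$$
Both sides are finite at $z=0$ and at $z=-2k$, hence in between. This proves (ii).

Let $\operatorname{Re}z$ lie strictly between these two values. Evaluate $\nabla L_Y$ at $(z+2k)b$, and write $\dot L=b\cdot\nabla L_X(zb)$. Differentiating (10) in $b$ gives
$$z\nabla L_X=(z+2k)e^{2k_0}\nabla L_Y+2\dot L\,\nabla k+2L_X\nabla k_0.$$
Integrating $m_X+m_Y=2c$ against $e^{zt}\rho_X$ gives
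$$\nabla L_X+e^{2k_0}\nabla L_Y=2\dot LP+2L_XP_0.$$
Eliminate $\nabla L_Y$ and multiply by $g/2$. The result is
$$(zg+\ell)\nabla L_X=\big(\tfrac z2\nabla g+d\big)\dot L+(zE_1+E_0)L_X,\tag{11}$$
where $E_0$ and $E_1$ are smooth vector functions of $b$ alone. By dominated convergence, (11) extends to imaginary $z$. For these $z$ it extends by continuity to the points of $U$ with $\ell=0$.

(3) *The form of $g$.* For imaginary $z\to0$, condition A1 gives
$$\nabla L_X/L_X=z\nabla K_2+z^2\nabla K_3+o(|z|^2).$$
Comparing powers of $z$ in (11), we obtain $E_0=0$, $E_1=\ell\nabla K_2-2K_2d$, and
$$K_2\nabla g-g\nabla K_2=\ell\nabla K_3-3K_3d.$$
Put $u=K_2/\ell^2$ and $v=K_3/\ell^3$. The last identity says that $\nabla(g/K_2)=u^{-2}\nabla v$. Taking the curl shows that $\nabla u$ and $\nabla v$ are linearly dependent on an open set. As $u$ and $v$ are rational, this holds wherever $\ell\neq0$.

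The hyperplane $\{\ell=1\}$ has affine coordinates $s\in\mathbb R^{p-1}$ in which $u=u_0+|s|^2$. Since $p-1\ge2$, the function $v$ is constant on each sphere centered at $s=0$. It is a polynomial in $s$ of degree at most three, so $v=\beta_0+\beta u$ for some constants $\beta_0,\beta$. By homogeneity this holds wherever $\ell\ne0$.

Consequently $(g+\beta\ell^2)/K_2$ has zero gradient on a dense subset of $U$, and it equals a constant $\gamma$ on $U$. This proves (i) and (iii). □

**Lemma 5** *If $p=3$, there is a connected, simply connected, aligned cone over which $\omega'\not\equiv0$.*

**Proof.** Fix $x\in\Omega$. The map $b\mapsto n(b,b\cdot x)$ is a continuous tangent vector field on $S^2$, so it has a zero. Choose a chart in which this direction is $\tau=0$, and call the set $\{\tau=0\}$ the *axis*.

By Lemma 2, on the axis $n=0$ and $\omega'$ is a constant $\kappa\ne0$. By (4), locally uniformly in $t$,
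$$C^{-1}n=-\kappa\tau+O(|\tau|^2).\tag{12}$$
Let $J(u_1,u_2)=(-u_2,u_1)$, and define
$$\nu=Jn,\quad y=C^{-1}n,\quad A=n\cdot y,\quad B=\nu\cdot C\nu,\quad W=\nu_1D_1+\nu_2D_2,\quad r=\nu\cdot n'.$$
Alignment means $r=0$. We proceed in four parts.

(1) *Identities for $r$.* The first relation in (5), and its derivatives in $t$, read
$$C'\nu=C\nu',\qquad C''\nu=C\nu'',\qquad C'''\nu=C\nu'''+C'\nu''-C''\nu'.\tag{13}$$
Also $r'=\nu\cdot n''$. It follows that $y\cdot C'\nu=-r$ and $y\cdot C''\nu=-r'$. Where $n\ne0$, expansion in the basis $y,\nu$ gives
$$\nu'=-\frac rA\,y+\frac{\nu\cdot C'\nu}B\,\nu,\qquad \nu''=-\frac{r'}A\,y+\frac{\nu\cdot C''\nu}B\,\nu.\tag{14}$$

Insert (4) and (7) in $D_ir=\nu\cdot D_in'-\nu'\cdot D_in$. The terms containing $\omega'$ cancel by (13). The planar identity $(\nu'\cdot c')n-(\nu\cdot c')n'=-rc'$ then gives
$$Dr+2rc'=-(\nu\cdot c'')\,n-\omega''C\nu=A\,CJc''.\tag{15}$$
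The second equality uses (8) and $\nu y^{\mathsf T}-y\nu^{\mathsf T}=AJ$.

Next, (2), (3), (4), (6), (8) and (13) give
$$W\omega''=-\nu\cdot n'''-\lambda'r'-2\lambda''r-2(\nu\cdot c')\omega''-\omega'\,\nu\cdot c'',\tag{16}$$
$$\begin{aligned}y\cdot Wc''={}&\nu\cdot n'''+\lambda'r'+2\lambda''r+2(\nu\cdot c')\omega''-(y\cdot c')(\nu\cdot c'')\\&+y\cdot C''\nu'-y\cdot C'\nu''-(y\cdot n')r'-2(y\cdot n'')r,\end{aligned}$$
$$Wy=-\omega'\nu-C^{-1}(WC)y.$$
Applying $W$ to (8) gives $W\omega''+y\cdot Wc''+c''\cdot Wy=0$. Substituting the three formulas, we obtain
$$u\cdot c''=y\cdot C''\nu'-y\cdot C'\nu''-(y\cdot n')r'-2(y\cdot n'')r,\tag{17}$$
where
$$u=2\omega'\nu+(y\cdot c')\nu+C^{-1}(WC)y=2\omega'\nu+O(|n|^2).$$

(2) *The function $r$ vanishes near every point of the axis.* By (14), the right side of (17) equals $h_0r+h_1r'$, with
$$h_0=\frac{\nu\cdot C''\nu}{B}-\frac{y\cdot C''y}{A}-2y\cdot n'',\qquad h_1=\frac{y\cdot C'y}{A}-\frac{\nu\cdot C'\nu}{B}-y\cdot n'.$$
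These functions are smooth where $n\neq0$ and remain locally bounded near the axis.

Put $\eta=C^{-1}Ju$. Solving (15) for $c''$ turns (17) into the transport equation
$$Zr=\chi r,\qquad Z=\eta\cdot D-Ah_1\partial_t,\qquad \chi=Ah_0-2\eta\cdot c'.$$
By (12), the $\tau$-component of $Z$ is
$$\eta=-2\omega'y+O(|n|^2)=2\kappa^2\tau+O(|\tau|^2).$$
The $t$-component of $Z$ and the function $\chi$ are both $O(|\tau|)$.

Follow the flow of $-Z$, with time $s$, from a point off the axis and close enough to a given point of the axis. Along it,
$$-3\kappa^2|\tau|\le \frac{d|\tau|}{ds}\le-\kappa^2|\tau|.$$
So the trajectory exists for all $s\geq0$, stays in a small neighborhood, and converges to a point of the axis. Moreover $\chi$ is integrable along it. Since $r=0$ on the axis, the equation $dr/ds=-\chi r$ forces $r=0$ at the starting point.

(3) *Two wave equations.* On $\{n\neq0\}$, let $\equiv$ denote equality modulo linear combinations of $r$ and its first derivatives with smooth coefficients. By (15) and (8), $c''\equiv0$ and $\omega''\equiv0$.

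Equation (3) gives $D_1c_2-D_2c_1=-r$, and hence, by (6), $D\cdot(Jc'')\equiv r''$. Substituting (15) yields
$$r''-A^{-1}\textstyle\sum_{i,j}(C^{-1})_{ij}D_iD_jr\equiv0.\tag{18}$$
Contracting (15) with $\nu$ gives $Wr+2(\nu\cdot c')r=-B\omega''$. By (14), $\nu\cdot n'''=r''-\nu'\cdot n''\equiv r''$, so (16) gives $W\omega''\equiv-r''$. Therefore
$$r''-B^{-1}W^2r\equiv0.\tag{19}$$
For $0<\theta\le1$, add $\theta$ times (18) to $1-\theta$ times (19). We obtain a homogeneous linear equation for $r$ whose principal symbol, evaluated on $d\Phi$, is
$$(\Phi')^2-(1-\theta)B^{-1}(W\Phi)^2-\theta A^{-1}D\Phi\cdot C^{-1}D\Phi.\tag{20}$$
This form has signature $(+,-,-)$.

(4) *A neighborhood of the axis that is uniform in $t$.* Use $(\tau,v)\in\mathbb R^2\times(0,1)$ as coordinates, where $v=F_Y$. Lemma 1 gives $Dv=\rho_Yn$, so $Wv=0$.

Let $\zeta(\tau)$ be the value of $F_X$ at $(\tau,\frac12)$. By Lemma 1, $\nabla\zeta=-2\rho_Xn$, evaluated at $(\tau,\frac12)$. By (12), $\zeta$ has a nondegenerate extremum at $0$. After subtracting a constant and possibly changing sign, we may assume it is a minimum with value $0$.

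Let $\mathcal S$ be the support of $r$. Choose $\delta>0$ small, and let $\Delta$ be the component of $\{\zeta\le\delta\}$ containing $0$. Then $\Delta$ is a closed disc with interior $\{\tau\in\Delta:\zeta<\delta\}$. By (12) and Lemma 2(i), $n\ne0$ over $\Delta\setminus\{0\}$. By part (2), $\mathcal S$ misses both the axis and $\Delta\times\{\frac12\}$.

Suppose that $\mathcal S$ has a point over the interior of $\Delta$. For small $\varepsilon>0$, the function
$$\Phi=\zeta(\tau)+\varepsilon\,\frac{(v-\frac12)^2}{v(1-v)}$$
attains on $\mathcal S\cap(\Delta\times(0,1))$ a minimum smaller than $\delta$. Let $z_1=(\tau_1,v_1)$ be a minimum point. Then $\tau_1$ is interior to $\Delta$, $\tau_1\neq0$ and $v_1\ne\frac12$. In particular $\Phi'(z_1)\ne0$.

Over $\Delta$, we have $r=0$ wherever $\Phi<\Phi(z_1)$. This includes the segment from $(\tau_1,\frac12)$ up to $z_1$, so $n$ keeps its direction on that segment. Thus $n(z_1)$ is parallel to $\nabla\zeta(\tau_1)$, which gives $W\Phi(z_1)=0$.

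For small $\theta$, the expression (20) is therefore positive at $z_1$. By (U), $r$ vanishes near $z_1$, contradicting $z_1\in\mathcal S$. So the cone over the interior of $\Delta$ is aligned. It contains the axis, where $\omega'=\kappa\neq0$. □

**Lemma 6** *The whole of $\mathbb R^p\setminus\{0\}$ is aligned.*

**Proof.** First let $p\ge4$, and work in a chart at a point where $n\neq0$. Given $\nu\perp n$, choose $e\neq0$ orthogonal to both $n$ and $C\nu$. Contracting the first relation in (5) with $\nu_ie_je_k$ gives $(\nu\cdot n')(e\cdot Ce)=0$. So $n'$ is a multiple of $n$.

Now let $p=3$. Normalize so that $EX=0$ and $\operatorname{Var}(X)=I$, and apply Lemma 4 to the cone $U$ of Lemma 5. The right side of (9) lies in the span of $b$ and $d$. Let $R$ be a skew-symmetric matrix generating the rotations about $d$. Then
$$(R\xi)\cdot\nabla L_X(\xi)=0$$
on a nonempty open subset of $G$.

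This identity extends analytically to all $\xi$ whose real part is interior to the convex set $\{L_X<\infty\}$. By dominated convergence it extends to imaginary $\xi$. So the characteristic function of $X$ is invariant under rotations about $d$.

The function $k=\ell/g$ is also invariant under these rotations, and $\rho_Y(b,\cdot)$ is the normalization of $e^{-2k(b)t}\rho_X(b,t)$. Thus, for $b\in U$, the law of $b\cdot Y$ is unchanged by small rotations of $b$ about $d$. It follows that $(R\xi)\cdot\nabla L_Y(\xi)=0$ on $-G$, and the same continuation applies to $Y$.

Both characteristic functions therefore depend only on the length of the argument and its component along $d$. Hence both laws are invariant under reflection in any plane through the origin that contains $d$. For $b$ not parallel to $d$, it follows that $n(b,t)$ lies in $\operatorname{span}(b,d)\cap b^\perp$. This is a line that does not depend on $t$. Continuity covers the remaining directions. □

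**Proof of Theorem 1.** Proposition 1 gives one implication. For the other, suppose that the laws differ, and translate both vectors so that $EX=0$. The set $U=\mathbb R^p\setminus\{0\}$ is simply connected, and it is aligned by Lemma 6. Also $\omega'\not\equiv0$, because the laws differ. So Lemma 4 applies to $U$.

Now $g(b)=b\cdot\Sigma b$ is a positive definite quadratic form. Restricting it to $\{\ell=0\}$ shows that $\gamma>0$. Moreover,
$$\ell\nabla K_2-2K_2d=(\ell\nabla g-2gd)/\gamma.$$
Translate both vectors by $2d/\gamma$. This leaves $\omega'$ unchanged and multiplies $L_X(\xi)$ by $e^{2d\cdot\xi/\gamma}$, which cancels the last term of (9). Then make a linear change of variables so that $\Sigma=I$, and call $a$ the image of $d$.

For nonzero imaginary $z$ we have $zg+\ell\neq0$. So (9) now says that $\nabla L_X(\xi)$ is a multiple of $\xi+a$ for every nonzero imaginary $\xi$. That is,
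$$(\xi_i+a_i)\,E[X_je^{\xi\cdot X}]=(\xi_j+a_j)\,E[X_ie^{\xi\cdot X}].$$
Fourier inversion gives, in the sense of distributions,
$$\Big(x_j\frac{\partial}{\partial x_i}-x_i\frac{\partial}{\partial x_j}\Big)\big(e^{-a\cdot x}f_X\big)=0 .$$
Hence $f_X(x)=e^{a\cdot x}\psi(|x|^2)$ almost everywhere, with $a\ne0$.

For $|b|=1$, Lemma 4(i) shows that $\rho_Y(b,t)$ is proportional to $e^{-2t\,a\cdot b}\rho_X(b,t)$. By (1), the latter is the marginal of the probability density $e^{-a\cdot x}\psi(|x|^2)$. By the Cramér–Wold theorem, this is the density of $Y$. □

**Proof of Corollary 1.** A twin of $X$ has the law of $2x_0-X$, and POPs are equivariant under isometries. This gives (i). It also gives (iii), since $C$ does not depend on the mean of a normal law.

For (ii), we first show that twins which are translates of each other are normal. Normalize so that $x_0=0$ and $\Sigma=I$, and let $v\neq0$ be the translation. Then, almost everywhere,
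$$\psi(|x-v|^2)=e^{a\cdot v-2a\cdot x}\,\psi(|x|^2).$$
Applying the reflections that fix $v$ shows that $a=\kappa v$ for some number $\kappa$. So the radial function $\psi(|x|^2)e^{-\kappa|x|^2}$ has period $v$. Every vector of length $|v|$ is then a period, and these vectors generate $\mathbb R^p$. The function is therefore constant, and the law is normal.

A twin of a centrally symmetric law is a translate of it. Two different twins of one law are translates of each other, and by Theorem 1 they are twins of each other. In both cases the original law is normal. □

**Proof of Theorem 2.** Parameterize a chord by $x=tb+s\sqrt{1-t^2}\,Jb$, with $|b|=1$ and $|s|<1$. The conditional density of $s$ is proportional to $\sqrt{1-s^2}/(1-\theta s)$, where
$$\theta=\frac{\sqrt{1-t^2}\;a\cdot Jb}{1-t\,a\cdot b}\in(-1,1).$$
Write $\theta=2q/(1+q^2)$ with $|q|<1$. In terms of the Chebyshev polynomials $U_j$ of the second kind, the conditional density is
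$$\frac2\pi\,\frac{\sqrt{1-s^2}}{1-2qs+q^2}=\frac2\pi\sqrt{1-s^2}\,\sum_{j\ge0}q^jU_j(s).$$
Orthonormality gives $E(2s)=q$ and $E(4s^2-1)=q^2$. So $\operatorname{Var}(s)=1/4$, as in Bryc (2009, Example 4.1), and the conditional total variance is $(1-t^2)/4$.

Take $a=(\alpha,0)$. The first coordinate has density proportional to $(1-x_1^2)/(1-\alpha x_1)$, and the total variance is $\operatorname{Var}(X_1)+E(1-X_1^2)/4$. This is continuous in $\alpha$. It equals $2/5$ at $\alpha=0$ and tends to $2/9+1/6=7/18$ as $\alpha\to1$.

At $x\neq0$ the only principal direction is $\pm x/|x|$, and $x$ is the midpoint of the corresponding chord. So $x$ is a POP exactly when $q=0$, that is, when $a\cdot Jx=0$. At the origin every direction is principal, and any $b$ with $a\cdot Jb=0$ shows that the origin is a POP. □

**Proof of Proposition 2.** Regard $\phi$ as a function of $(b,t)$. Let $Q(b,v)$, $0<v<1$, be the quantile function of $b\cdot X$. By Lemma 1 it is smooth, with $Q_v=1/\rho$, $\partial_jQ=m_j$ and $\partial_i\partial_jQ=-(\rho C_{ij})'/\rho$.

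Take the trace and use that $Q$ is homogeneous of degree one in $b$. On $S^{p-1}\times(0,1)$ we obtain
$$\frac{\phi(b,Q)}{Q_v^2}\,Q_{vv}-\Delta_{S^{p-1}}Q=(p-1)Q+\phi'(b,Q).$$
The quantile function of $b\cdot Y$ satisfies the same equation. Their difference therefore satisfies a homogeneous linear equation with smooth coefficients and principal part $\phi Q_v^{-2}\partial_v^2-\Delta_{S^{p-1}}$.

Let $K\subset\Omega$ be a nonempty compact set outside which the densities agree. The difference of the quantile functions vanishes for
$$v<\min_{|b|=1}F_X\big(b,\min_{x\in K}b\cdot x\big),$$
and this bound is positive. If the difference had nonempty support, $v$ would attain a minimum on that support, contradicting (U) with $\Phi=v$. So all one-dimensional marginals agree. □
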